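# What Guidance Can Do to a Gaussian: The Range of Guided Diffusion on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guidance steers a diffusion model toward a requested class. For Gaussian mixtures, the usual picture is that the class is shifted away from its competitors and narrowed. We ask which distributions guidance can actually turn a Gaussian class into. For mixtures with identity covariance and exact scores, we prove that the output marginals are, up to weak closure, exactly the 1-Lipschitz images of standard Gaussians. The answer is the same for DDIM and DDPM, for every time horizon, and for every positive guidance strength. The main step shows that one coordinate of a fixed mixture can act as a clock, which lets guidance apply any time-dependent convex potential to the other coordinates. In particular, continuous-time guidance can break one Gaussian into a number of clusters that is exponential in the number of classes, and two classes suffice to make it bimodal. Under Euler discretization the Lipschitz constraint disappears, and every distribution can be approximated.

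## 1 Introduction

Conditional diffusion models are usually run with guidance, which adds a multiple of the gradient of a classifier's log-probability to the score [8, 10]. The resulting process is not the time reversal of the noising process, and its output law generally has no closed form. Existing theory therefore studies summary statistics of this law, or solves particular examples. This paper describes the set of laws that can occur.

### 1.1 Earlier work on guided samples

Wu, Chen, Li, Wang and Wei [20] analyzed guidance on Gaussian mixtures with a shared covariance. When the centers are nearly orthogonal, they showed that guidance raises the classification confidence along every path. They also proved that it lowers the entropy of the DDIM output. Finally, they gave an example in which a discretized sampler splits the target class in two. In that example the splitting disappears in continuous time.

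Chidambaram et al. [7] and Bradley and Nakkiran [4] showed that guidance does not sample the conditional law tilted by the classifier. Jiao, Chen and Li [11] identified a confidence statistic that guidance improves for general data. Ventura et al. [19] studied distortions of the mean and variance when the number of classes is exponential in the dimension. Jin, Shi and Gu [12] and Pfrommer et al. [17] described how guidance suppresses or skews the modes of a class that is already multimodal. To our knowledge, the set of possible outputs has not been studied.

### 1.2 Guiding toward one Gaussian class

We use the model of [20] with identity covariance:
$$
p_*=\sum_{j\in\mathcal Y}w_j\,\mathsf N(\mu_j,I),\qquad w_j>0,\quad |\mathcal Y|<\infty. \tag{1}
$$
The sampler is guided toward a label $y$ with strength $\eta>0$. The tilted density $p_*(x\mid y)\,p_*(y\mid x)^\eta$ is always log-concave in this model. One might therefore expect the continuous-time output to be a single, narrower bump. We ask:

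> *As the other classes vary, which distributions can guidance make out of $\mathsf N(\mu_y,I)$?*

### 1.3 Overview of the main results

- **Trajectories.** The guidance term is the negative gradient of a convex function. Section 3 proves a converse. With one extra coordinate, the exact guidance of a single mixture approximates the dynamics of any smooth, time-dependent convex potential. The mixture can have equal weights and satisfy the near-orthogonality hypothesis of [20].
- **Outputs.** Section 4 identifies the closure of the output marginals with the closure of the 1-Lipschitz images of Gaussians. The guided sample can approximate any prescribed 1-Lipschitz function of a block of the unguided sample.
- **Splitting.** Continuous-time guidance can create many clusters but cannot leave a gap between them. The Euler scheme has no such restriction (Section 5). Section 6 gives an explicit bimodal output for two classes on the line.

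The Lipschitz upper bound is a standard coupling argument, in the spirit of [13, 14]. The passage from convex potentials to general 1-Lipschitz maps uses the leapfrog motion of Alexander [1]; see also [2]. Goujon [9] and Murari, Furuya and Schönlieb [16] recently approximated vector-valued 1-Lipschitz maps using proximal maps. The geometric step in Appendix B.1 is a continuous-time version of Goujon's chain of max-affine proximal steps. What is new here is that the scores of one fixed Gaussian mixture can carry out such motions, and the resulting characterization.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\delta_a$ for a point mass, and $\varphi,\Phi$ for the standard normal density and distribution function.

## 2 Preliminaries

### 2.1 The guided samplers

Fix a horizon $T>0$ and put $\tau_t=e^{t-T}$. For a finitely supported positive measure $P=\sum_jp_j\delta_{a_j}$, define
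$$
F_t^P(x)=\log\sum_jp_j\exp\Big(\tau_t\langle a_j,x\rangle-\tfrac12\tau_t^2|a_j|^2\Big). \tag{2}
$$
Give each $a_j$ a probability proportional to its summand. Then $\nabla F^P_t$ is $\tau_t$ times the mean of the $a_j$, and $\nabla^2F_t^P$ is $\tau_t^2$ times their covariance. So $F_t^P$ is convex, with a bounded and Lipschitz gradient. Rescaling $P$ does not change the gradient, and we leave mixture weights unnormalized.

Let $\kappa=0$ for DDIM and $\kappa=1$ for DDPM, and put $h=(1+\kappa)\eta$. With $P=\sum_jw_j\delta_{\mu_j}$, the guided samplers of [20] are
$$
dx_t=\big(-\kappa x_t+(1+\kappa+h)\tau_t\mu_y-h\nabla F_t^P(x_t)\big)\,dt+\sqrt{2\kappa}\,dB_t,\qquad x_0\sim\mathsf N(0,I). \tag{3}
$$
The output is $x_T$. The confidence $\mathcal P(x,y)=p_*(y\mid x)$ is the share of the $y$-th summand in (2) at $t=T$.

The noise is additive, so we solve (3) separately for each seed $x_0$ and each continuous noise path. We write $z_t$ for the unguided process ($\eta=0$) with the same seed and noise. All our constructions have $\mu_y=0$, and then $z_t\sim\mathsf N(0,I)$ for all $t$.

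Throughout, $\eta>0$, $T>0$ and $\kappa\in\{0,1\}$ are arbitrary and fixed.

### 2.2 Regular mixtures

Call a mixture *regular* if its centers are distinct, its weights are equal, and some point $\mu_0$ satisfies
$$
|\langle\mu_i-\mu_0,\mu_j-\mu_0\rangle|\le\tfrac14|\mu_y-\mu_0|^2\qquad\text{for all distinct }i,j\in\mathcal Y. \tag{4}
$$
Condition (4) implies the near-orthogonality used in the confidence theorems of [20].

## 3 Effect of guidance on the trajectory

We work in $\mathbb R\times\mathbb R^d$ and write
$$x_t=(s_t,u_t),\qquad z_t=(z^0_t,\xi_t),\qquad B_t=(B^0_t,B_t').$$
A continuous function $V:[0,T]\times\mathbb R^d\to\mathbb R$ is *admissible* if each $V_t$ is convex and differentiable, with $\nabla V_t$ bounded and Lipschitz uniformly in $t$. It defines a process
$$
dY_t=\big(-\kappa Y_t-\nabla V_t(Y_t)\big)\,dt+\sqrt{2\kappa}\,dB'_t,\qquad Y_0=u_0. \tag{5}
$$

The potentials $hF_t^P$ look far more rigid than admissible ones. They are analytic, and their value at one time determines their value at all times. One extra coordinate removes this rigidity.

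**Theorem 3.1.** *For every admissible $V$ and every $\varepsilon>0$, there is a regular mixture on $\mathbb R^{1+d}$ with $\mu_y=0$ such that, with probability at least $1-\varepsilon$,*
$$
\sup_{0\le t\le T}|u_t-Y_t|\le\varepsilon\qquad\text{and}\qquad\mathcal P(x_T,y)\ge1-\varepsilon .
$$

The key step is that a single mixture can switch between several mixtures at prescribed times. Take times $0=t_0<t_1<\dots<t_{N+1}=T$ and finitely supported positive measures $P_1,\dots,P_N$ on $\mathbb R^d$. Set $P_{N+1}=\delta_0$. Let $n(t)=n$ on $[t_{n-1},t_n)$, and let $n(T)=N+1$. The *switched process* $\zeta_t$ is the solution of (5) with $V_t=hF_t^{P_{n(t)}}$.

**Lemma 3.2 (Switching).** *Fix $1\ge\gamma_1>\dots>\gamma_N>\gamma_{N+1}=0$. There are $\beta_1>\dots>\beta_{N+1}=0$ with the following property. Guide the mixture*
$$
P^M=\sum_{n=1}^{N+1}e^{M^2\beta_n}\,\delta_{-M\gamma_n}\otimes P_n \tag{6}
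$$
*toward its class at the origin. Then, for every seed and noise path,*
$$\sup_t|u_t-\zeta_t|\to0\quad\text{and}\quad\mathcal P(x_T,y)\to1\qquad\text{as }M\to\infty.$$

Here is the idea. Guidance pushes $s_t$ away from the competing classes at a speed of order $M$, while the seed and the noise are of order one. Hence $s_t/M$ is almost deterministic and serves as a clock. We choose the weights so that the posterior passes from group $n$ to group $n+1$ at time $t_n$. In between, only the current group acts on $u_t$.

Theorem 3.1 follows by alternating rapidly between a mixture that approximates a large multiple of $V_t$ and one that exerts no force. This is the chattering device of control theory. Complete proofs are in Appendices A.2 and A.3.

The randomness in the clock coordinate can also be removed at the end, as we prove in Appendix A.4.

**Proposition 3.3.** *For every admissible $V$ and every $\varepsilon>0$, there are a mixture on $\mathbb R^{1+d}$ with $\mu_y=0$ and a constant $s_*$ such that $|x_T-(s_*,Y_T)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

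This variant makes no claim about regularity or confidence.

## 4 Effect of guidance on the output distribution

### 4.1 Attainable maps

We first compare the guided output with the unguided output $\xi_T\sim\mathsf N(0,I_d)$.

**Theorem 4.1.** *Let $G:\mathbb R^d\to\mathbb R^d$ be of one of the following types:*

1. *$G$ is 1-Lipschitz and is the gradient of a convex function.*
2. *$d=n+k$ and $G(v_1,v_2)=(0,\Psi(v_1))$, where $\Psi:\mathbb R^n\to\mathbb R^k$ is any 1-Lipschitz map.*

*For every $\varepsilon>0$, there is a regular mixture on $\mathbb R^{1+d}$ with $\mu_y=0$ such that, with probability at least $1-\varepsilon$,*
$$|u_T-G(\xi_T)|\le\varepsilon\qquad\text{and}\qquad\mathcal P(x_T,y)\ge1-\varepsilon.$$

The proof is in Appendix B.1. The map $\Psi$ need not be monotone or injective. For example, guidance can wrap one Gaussian coordinate around a circle.

### 4.2 Attainable laws

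Let $\mathcal G_k$ be the weak closure of the laws of the last $k$ coordinates of $x_T$, over all mixtures (1) in all dimensions at least $k$. By rotation invariance, any other $k$-dimensional orthogonal projection gives the same set. Let $\mathcal L_k$ be the weak closure of
$$
\big\{\operatorname{Law}(\Psi(Z)):\ n\ge1,\ Z\sim\mathsf N(0,I_n),\ \Psi:\mathbb R^n\to\mathbb R^k\text{ is 1-Lipschitz}\big\}.
$$
The next theorem answers the question of Section 1.2. It is proved in Appendix B.2.

**Theorem 4.2.** *For both samplers, and for all $\eta>0$, $T>0$ and $k\ge1$,*
$$\mathcal G_k=\mathcal L_k.$$
*The same equality holds if only regular mixtures are allowed.*

Thus a weakly closed property holds for all guided marginals exactly when it holds for all 1-Lipschitz images of Gaussians. Gaussian concentration is such a property. Log-concavity and unimodality are not.

The result is not an artifact of taking marginals. Using Proposition 3.3 in place of Theorem 3.1 in the proof, we can make the *entire* output close to a translate of $(0,\Psi(Z))$.

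On the line, the range has an explicit description. Write $Q_\pi$ for the quantile function of $\pi$.

**Corollary 4.3.** *A law $\pi$ on $\mathbb R$ lies in $\mathcal G_1$ if and only if $Q_\pi\circ\Phi$ is 1-Lipschitz. Every such law is a limit of output marginals of regular mixtures in the plane.*

The condition says that the density at the $p$-th quantile is at least $\varphi(\Phi^{-1}(p))$. It limits the depth of valleys and excludes gaps in the support. It places no limit on the number or height of peaks.

Few classes are needed to produce many peaks, if unequal weights are allowed.

**Proposition 4.4.** *Let $I_1,\dots,I_m$ be disjoint compact intervals of positive length. There is a continuous $\psi:\mathbb R\to\mathbb R$, with slope $0$ on these intervals and slope $1$ elsewhere, for which the following holds. For $Z\sim\mathsf N(0,I_k)$, the law of $(\psi(Z_1),\dots,\psi(Z_k))$ is a limit of output marginals of mixtures on $\mathbb R^{1+k}$ with $2mk+2$ classes.*

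This law has $m^k$ atoms, and suitable intervals bring their total mass arbitrarily close to one. Both results are proved in Appendix B.3.

## 5 Effect of guidance under discretization

Consider the Euler scheme for DDIM, with $\Delta=T/K$ and $t_i=i\Delta$:
$$
X_{i+1}=X_i+\Delta\big((1+\eta)\tau_{t_i}\mu_y-\eta\nabla F^P_{t_i}(X_i)\big),\qquad X_0\sim\mathsf N(0,I). \tag{7}
$$
Let $D=\max_{i,j}|\mu_i-\mu_j|$.

**Theorem 5.1.**

1. *If $\eta\Delta D^2\le8$, then $X_K$ is a 1-Lipschitz function of $X_0$. In particular, its $k$-dimensional marginals lie in $\mathcal L_k$.*
2. *Let $\pi$ be any probability law on $\mathbb R^k$. There are mixtures on $\mathbb R^{1+k}$, one for each $K\ge2$, such that the last $k$ coordinates of $X_K$ converge in law to $\pi$ as $K\to\infty$.*

The first part is the usual stability bound for a gradient step. The second shows that no constraint on the output holds uniformly over mixtures, even on fine grids. Extra modes can therefore come from guidance itself, whereas a gap requires steps that are large relative to $1/(\eta D^2)$. The proof is in Appendix C.1.

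## 6 A bimodal example with two classes

Multimodality needs neither an extra coordinate nor many classes. Consider
$$p_*=w\,\mathsf N(0,1)+(1-w)\,\mathsf N(-M,1),$$
guided toward the first class. Fix $b>0$, put $\bar\sigma=\eta(1-e^{-(1+\kappa)T})$, and choose $w$ by
$$\log\frac{w}{1-w}=-M^2\big(\bar\sigma+\tfrac12\big)-Mb .$$

**Proposition 6.1.** *For every seed and noise path, as $M\to\infty$,*
$$
x_T-M\bar\sigma\ \longrightarrow\ \min(z_T,b)+\alpha\,(z_T-b)_+,
\qquad
\alpha=\begin{cases}\dfrac{1+\eta(1-e^{-T})}{1+\eta(2-e^{-T})}&\text{for DDIM},\\[3mm]\dfrac1{1+2\eta}&\text{for DDPM}.\end{cases}
$$
*For all large $M$, the density of $x_T$ is not unimodal.*

Samples with $z_T>b$ cross the decision boundary shortly before time $T$. Guidance then stops pushing them, and the samples behind catch up. The limiting density equals $\varphi$ to the left of $b$, and jumps up by the factor $1/\alpha$ at $b$. It has one mode at $0$ and another at $b$. The proof is in Appendix C.2.

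## 7 Conclusion and discussion

For Gaussian mixtures with identity covariance, contraction is the only general restriction on the marginals produced by continuous-time guidance. Changing the sampler, weakening the guidance, or assuming equal weights and (4) leaves the range unchanged. A stronger guarantee on the shape of the output must use further information about the competing classes.

Our mixtures are extreme. The centers are far apart, the target class is rare, and equal weights are obtained from many nearly coincident classes. Some of this is unavoidable. The Hessian bound in Appendix C.1 shows that DDIM multiplies distances by at least $e^{-\eta D^2/8}$, so merging distinct seeds requires $\eta D^2\to\infty$.

We do not determine the range for bounded $D$, for a fixed anisotropic covariance, or when no extra coordinate is allowed. These questions remain open.

## A Proofs related to the trajectory

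Unless a probability is mentioned, the seed and the noise path are fixed. Constants in estimates may depend on them, but the mixtures we construct do not.

### A.1 Two stability estimates

The following estimates are classical [6].

**Lemma A.1.**

1. *Let $U_t$ be convex and differentiable. Suppose $X$ and $\hat X$ have the same starting point and the same additive noise, with integrable drifts $-\kappa X_t-\nabla U_t(X_t)$ and $-\kappa\hat X_t+g_t$. Then*
$$\sup_{t\le T}|X_t-\hat X_t|\le\int_0^T|g_t+\nabla U_t(\hat X_t)|\,dt .$$
2. *Let $W_r,\hat W_r$ be convex for $r\in[0,1]$. Let $p,\hat p$ be absolutely continuous curves with $p_0=\hat p_0$, whose velocities lie in $-\partial W_r(p_r)$ and $-\partial\hat W_r(\hat p_r)$ almost everywhere. If $|W_r-\hat W_r|\le\varepsilon$ at $p_r$ and $\hat p_r$ for all $r$, then $|p_1-\hat p_1|^2\le4\varepsilon$.*

*Proof.* The difference $E=X-\hat X$ is absolutely continuous. Monotonicity of $\nabla U_t$ gives $\langle E,\dot E\rangle\le|E|\,|g_t+\nabla U_t(\hat X_t)|$, which proves the first claim. For the second, the subgradient inequality gives
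$$\tfrac12\tfrac d{dr}|p_r-\hat p_r|^2\le W_r(\hat p_r)-W_r(p_r)+\hat W_r(p_r)-\hat W_r(\hat p_r)\le2\varepsilon.\qquad\square$$

The argument is pathwise, so $g$ need not be adapted.

### A.2 Proof of Lemma 3.2

Put $\ell_n(t,\sigma)=\beta_n-\tau_t\gamma_n\sigma-\tau_t^2\gamma_n^2/2$. By (2) and (6),
$$
\exp F_t^{P^M}(s,u)=\sum_{n=1}^{N+1}\exp\big(M^2\ell_n(t,s/M)+F_t^{P_n}(u)\big).
$$
Let $q_n(t,s,u)$ be the share of the $n$-th summand. Then
$$
-\nabla F_t^{P^M}(s,u)=\Big(\tau_tM\sum_nq_n\gamma_n,\ -\sum_nq_n\nabla F_t^{P_n}(u)\Big). \tag{A.1}
$$

**Choice of weights.** Define the ideal clock by
$$\dot\sigma_t=-\kappa\sigma_t+h\tau_t\gamma_{n(t)},\qquad\sigma_0=0.$$
Then $\sigma_t\ge0$, and
$$\tfrac d{dt}(\tau_t\sigma_t)=(1-\kappa)\tau_t\sigma_t+h\tau_t^2\gamma_{n(t)}\ge0.$$
So for $n\le N$, the function
$$A_n(t)=\tau_t\sigma_t+\tfrac12\tau_t^2(\gamma_n+\gamma_{n+1})$$
is positive and strictly increasing. Set $\beta_{N+1}=0$ and
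$$\beta_n-\beta_{n+1}=(\gamma_n-\gamma_{n+1})A_n(t_n). \tag{A.2}$$
These differences are positive, and
$$
\ell_{n+1}(t,\sigma_t)-\ell_n(t,\sigma_t)=(\gamma_n-\gamma_{n+1})\big(A_n(t)-A_n(t_n)\big). \tag{A.3}
$$
The right side has the sign of $t-t_n$. Hence, for $t\notin\{t_1,\dots,t_N\}$, the index $n(t)$ is the unique maximizer of $n\mapsto\ell_n(t,\sigma_t)$. For each such $t$,
$$
s^M/M\to\sigma_t\ \text{ and }\ u^M=O(1)\quad\Longrightarrow\quad q_{n(t)}(t,s^M,u^M)\to1. \tag{A.4}
$$

**The first coordinate follows the ideal clock.** Let $\hat X_t=(M\sigma_t+z^0_t,\zeta_t)$. It has the same seed and noise as $x_t$. Its drift is $-\kappa\hat X_t+g_t$, where
$$g_t=h\big(\tau_tM\gamma_{n(t)},\,-\nabla F_t^{P_{n(t)}}(\zeta_t)\big).$$
By (A.1) and (A.4), the quantity $M^{-1}|g_t+h\nabla F_t^{P^M}(\hat X_t)|$ is bounded and tends to zero for almost every $t$. Lemma A.1(1) and dominated convergence give $\sup_t|x_t-\hat X_t|=o(M)$. In particular,
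$$\sup_t|s_t/M-\sigma_t|\to0 .$$

**The other coordinates follow the switched process.** The second component of (A.1) is bounded independently of $M$, so $u_t$ is too. By (A.4), $q_{n(t)}(t,x_t)\to1$ for all $t\notin\{t_1,\dots,t_N\}$. Apply Lemma A.1(1) again, with $X=\zeta$, $\hat X=u$ and $U_t=hF_t^{P_{n(t)}}$. This gives
$$
\sup_t|u_t-\zeta_t|\le C\int_0^T\big(1-q_{n(t)}(t,x_t)\big)\,dt\to0 .
$$
Finally, $\mathcal P(x_T,y)=q_{N+1}(T,x_T)\to1$. $\square$

### A.3 Proof of Theorem 3.1

**Approximating $V$ on short windows.** Let $|\nabla V_t|\le L$. For a large integer $m$, put $\Delta=T/m$ and $r_i=i\Delta$ for $0\le i<m$. Choose a $1/m$-net of the ball of radius $m$, and let $J$ be its size. Let $\langle a_{ij},u\rangle+b_{ij}$ be the tangent planes of $V_{r_i}$ at the net points. Then $|a_{ij}|\le L$, and the maximum of these planes is within $2L/m$ of $V_{r_i}$ on that ball.

Take $\lambda\ge\max(2/h,\,m,\,m\log J)$ and define
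$$
R_i=\sum_j\exp\big(\lambda b_{ij}+\tfrac12\lambda^2|a_{ij}|^2\big)\,\delta_{\lambda a_{ij}/\tau_{r_i}},\qquad E_i=\Big[r_i,\ r_i+\frac{\Delta}{h\lambda}\Big).
$$
For $t\in E_i$, let $\tilde V_t=\lambda^{-1}F_t^{R_i}$ and $\rho=e^{t-r_i}$. Then
$$
\tilde V_t(u)=\frac1\lambda\log\sum_j\exp\Big(\lambda\big[\rho\langle a_{ij},u\rangle+b_{ij}-\tfrac12(\rho^2-1)\lambda|a_{ij}|^2\big]\Big).
$$
Here $(\rho^2-1)\lambda=O(\Delta)$. The right side differs from the largest bracket by at most $\lambda^{-1}\log J\le1/m$. Since $V$ is continuous, for every radius $H$,
$$
\varepsilon_m(H):=\sup\Big\{|\tilde V_t(u)-V_t(u)|:\ t\in\bigcup_iE_i,\ |u|\le H\Big\}\to0 .
$$
Also $|\nabla\tilde V_t|\le2L$ for large $m$.

**Averaging.** Let $\zeta$ be the switched process that uses $R_i$ on $E_i$ and $\delta_0$ at all other times. Its last stage uses $\delta_0$, as Lemma 3.2 requires. Its drift is $-\kappa\zeta_t-\chi(t)\nabla\tilde V_t(\zeta_t)$, where $\chi=h\lambda\mathbf 1_{\bigcup E_i}$.

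The integral of $\chi$ over each cell $[r_i,r_i+\Delta]$ is $\Delta$. Moreover,
$$\zeta_t=\xi_t-\int_0^te^{-\kappa(t-r)}\chi(r)\nabla\tilde V_r(\zeta_r)\,dr .$$
So $|\zeta_t|\le H:=\sup_t|\xi_t|+2LT$, and the largest oscillation of $\zeta$ over a cell tends to zero. The same is true of $Y$. Therefore $f(t)=V_t(Y_t)-V_t(\zeta_t)$ is bounded uniformly in $m$, and its largest oscillation $o_m$ over a cell tends to zero.

By convexity,
$$
\begin{aligned}
\tfrac12\tfrac d{dt}|\zeta_t-Y_t|^2
&\le\chi(t)\big(\tilde V_t(Y_t)-\tilde V_t(\zeta_t)\big)+V_t(\zeta_t)-V_t(Y_t)\\
&\le(\chi(t)-1)f(t)+2\chi(t)\varepsilon_m(H).
\end{aligned}
$$
On each cell, $\chi-1$ has integral zero and absolute integral at most $2\Delta$. Summing over the complete cells and at most one incomplete cell gives
$$
\tfrac12\sup_t|\zeta_t-Y_t|^2\le2To_m+2\Delta\sup_t|f(t)|+2T\varepsilon_m(H)\to0 .
$$
This holds for every seed and noise path, and hence in probability. Choose $m$ large, and then choose $M$ large in Lemma 3.2. This gives both inequalities of the theorem.

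**Making the mixture regular.** Take $\gamma_1,\dots,\gamma_N\in[0.9,1]$ and $\mu_0=(-M,0)$. Then $\mu_y-\mu_0=(M,0)$. Every other center satisfies $\mu_j-\mu_0=(M(1-\gamma_n),O(1))$ for some $n\le N$. So (4) holds strictly for large $M$, even if the non-target centers are repeated.

In (6) the target has weight $1$, and every other atom has weight at least $e^{cM^2}$ for some $c>0$ and all large $M$. Round those weights up to integers. This changes each posterior probability by a factor $1+O(e^{-cM^2})$, and changes the drift by $O(Me^{-cM^2})$ uniformly. By Lemma A.1(1) and (A.4), the conclusions of Lemma 3.2 still hold.

Now fix $M$ and split each atom into atoms of weight one. Move the non-target centers slightly to make them distinct. The trajectory and the confidence depend continuously on the centers, so a small enough move preserves (4) and changes the errors arbitrarily little. $\square$

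### A.4 Proof of Proposition 3.3

Start with the switched process of Appendix A.3. Split its last stage at a time $t_N$ close to $T$, so that $P_N=P_{N+1}=\delta_0$. We modify the construction of Appendix A.2 by taking
$$\gamma_{N+1}=-\gamma_N-(1-\kappa)\sigma_{t_N}/\tau_{t_N},$$
and we define the $\beta_n$ by (A.2). The target is now an additional class at the origin, with weight $e^{-M^3}$. Its posterior is negligible when $s=O(M)$ and $u=O(1)$.

**Before $t_N$.** We have $A_N(t)<A_N(t_N)$ for $t<t_N$. For $\kappa=1$, this holds because $A_N(t)=\tau_t\sigma_t$ is strictly increasing on $[0,t_N]$. For $\kappa=0$, the clock $\sigma_t$ is strictly increasing there, so
$$A_N(t)<\sigma_{t_N}\Big(\tau_t-\frac{\tau_t^2}{2\tau_{t_N}}\Big)\le\tfrac12\sigma_{t_N}\tau_{t_N}=A_N(t_N).$$
Thus the argument of Appendix A.2 applies on $[0,t_N]$.

**After $t_N$.** Define $c_t$ by $\ell_N(t,c_t)=\ell_{N+1}(t,c_t)$. Then $c_{t_N}=\sigma_{t_N}$, and differentiation gives
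$$e_t:=\dot c_t+\kappa c_t=(1-\kappa)\big(\tau_t\sigma_{t_N}/\tau_{t_N}-c_t\big).$$
Keep the earlier data fixed and take $t_N$ close enough to $T$. By continuity and (A.3), on $[t_N,T]$ we then have
$$|e_t|\le\tfrac12h\tau_t\gamma_N,\qquad\ell_N(t,c_t)>\ell_n(t,c_t)\quad\text{for }n<N. \tag{A.5}$$

The deviation $v_t=s_t-Mc_t$ satisfies $v_{t_N}=o(M)$ and
$$dv_t=\Big(-\kappa v_t+M\Big[h\tau_t\sum_nq_n\gamma_n-e_t\Big]\Big)dt+\sqrt{2\kappa}\,dB_t^0 .$$
By convexity, the bracket is nonincreasing in $v$.

Fix $a>0$. Uniformly in $t\in[t_N,T]$ and bounded $u$, we have $q_N\to1$ at $v=-a$ and $q_{N+1}\to1$ at $v=a$. Since $\gamma_{N+1}\le-\gamma_N$, (A.5) gives a constant $c'>0$ such that, for large $M$, the drift of $v$ points toward zero with size at least $c'M$ whenever $|v|\ge a$. On any interval $[t',t]$ on which $|v|\ge a$, it follows that
$$|v_t|\le|v_{t'}|-c'M(t-t')+\sqrt{2\kappa}\,|B^0_t-B^0_{t'}| .$$
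Take $t'$ to be the last time before $t$ with $|v|\le a$, or $t_N$ if there is none. By continuity of $B^0$, we obtain $\sup_t|v_t|=o(M)$ and $\limsup_M|v_T|\le a$. Since $a$ is arbitrary, $v_T\to0$.

By (A.5), $q_N+q_{N+1}\to1$ along the path on $[t_N,T]$. Neither group acts on $u$, so Lemma A.1(1) again gives $\sup_t|u_t-\zeta_t|\to0$. Take $M$ large and $s_*=Mc_T$. $\square$

## B Proofs related to the output distribution

We first show that a potential applied just before time $T$ acts on the unguided output, with negligible interference from the noise.

**Lemma B.1.** *Let $W_r$ and $W_r^\Delta$ be convex for $r\in[0,1]$. Suppose that $\nabla W^\Delta$ is piecewise continuous in $r$, Lipschitz in space, and bounded by a constant $L$ independent of $\Delta$. Suppose also that $W^\Delta\to W$ uniformly on bounded subsets of $[0,1]\times\mathbb R^d$ as $\Delta\to0$. Let $Y^\Delta$ solve (5) with*
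$$V_t=\Delta^{-1}W^\Delta_{1-(T-t)/\Delta}\ \text{ for }t\ge T-\Delta,\qquad V_t=0\ \text{ otherwise}.$$
*If $p$ is absolutely continuous, $p_0=\xi_T$, and $-\dot p_r\in\partial W_r(p_r)$ almost everywhere, then $Y_T^\Delta\to p_1$.*

*Proof.* Write $\hat Y_r=Y^\Delta_{T-\Delta+r\Delta}$, and put
$$\hat p_r=\xi_T-\int_0^r\nabla W^\Delta_a(\hat Y_a)\,da,\qquad e_r=\hat Y_r-\hat p_r .$$
We have $|Y^\Delta_t-\xi_t|\le L$ and $Y^\Delta_{T-\Delta}=\xi_{T-\Delta}$. Equation (5) and the continuity of $\xi$ and $B'$ then give $\sup_r|e_r|\to0$. The curve $\hat p$ is bounded, and is a gradient descent curve of $W_r^\Delta(\cdot+e_r)$. These functions converge to $W_r$ uniformly on bounded sets. Apply Lemma A.1(2). $\square$

### B.1 Proof of Theorem 4.1

A *convex motion* consists of curves $p_r(v)$, indexed by $v\in\mathbb R^d$, together with numbers $\omega_r(v)$. We require that $p$, $g=-\partial_rp$ and $\omega$ be continuous in $(r,v)$, and that
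$$
\omega_r(v')-\omega_r(v)-\langle g_r(v),p_r(v')-p_r(v)\rangle\ge0\qquad\text{for all }r,v,v'. \tag{B.1}
$$
A nondecreasing $C^1$ change of time preserves (B.1), provided $\omega$ is multiplied by its derivative. We may therefore make $g$ and $\omega$ vanish at both ends, and concatenate motions. We construct a motion on $[0,1]$ with $p_0(v)=v$ and $p_1(v)=G(v)$.

**Type 1.** By Moreau's theorem [15], a 1-Lipschitz gradient of a convex function is the proximal map of a closed proper convex function $f$. This means that $g(v):=v-G(v)\in\partial f(G(v))$. Put
$$p_r=G+(1-r)g,\qquad\omega_r=f\circ G+\tfrac12(1-r)|g|^2 .$$
These are continuous, since $\omega_0$ is the Moreau envelope of $f$. The left side of (B.1) equals
$$\big[f(G(v'))-f(G(v))-\langle g(v),G(v')-G(v)\rangle\big]+\tfrac12(1-r)|g(v')-g(v)|^2\ge0 .$$

**Type 2.** First apply the type 1 motion for the projection $(v_1,v_2)\mapsto(v_1,0)$. Then, for $\theta\in[0,\pi/2]$, use
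$$p_\theta(v)=\big(v_1\cos\theta,\ \Psi(v_1)\sin\theta\big),\qquad\omega_\theta(v)=\tfrac12\sin\theta\cos\theta\,\big(|v_1|^2-|\Psi(v_1)|^2\big).$$
The left side of (B.1) equals
$$\tfrac12\sin\theta\cos\theta\,\big(|v_1'-v_1|^2-|\Psi(v'_1)-\Psi(v_1)|^2\big)\ge0 .$$

**From the motion to a mixture.** Choose $R$ so that $|\xi_T|\le R$ with probability at least $1-\varepsilon/3$. Define
$$W_r(u)=\max_{|v|\le R}\big\{\omega_r(v)+\langle g_r(v),u-p_r(v)\rangle\big\}.$$
This function is continuous, convex and uniformly Lipschitz in $u$, and $W_0=0$. For $|v|\le R$, (B.1) shows that the maximum at $u=p_r(v)$ is attained by $v$. Hence $g_r(v)\in\partial W_r(p_r(v))$.

Let $W^\Delta$ be the mollification of $W$ in $u$ at scale $\Delta$. The corresponding potential $V$ in Lemma B.1 is admissible, and $Y_T^\Delta\to G(\xi_T)$ whenever $|\xi_T|\le R$. Choose $\Delta$ small and apply Theorem 3.1 with accuracy $\varepsilon/3$. $\square$

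### B.2 Proof of Theorem 4.2

Theorem 4.1 with type 2 maps gives $\mathcal L_k\subseteq\mathcal G_k$, using only regular mixtures.

For the converse, fix any mixture. Drive (3) with two inputs $(x_0,b)$ and $(x_0',b')$, where the noise paths $b,b'$ are piecewise linear. By convexity of $F_t^P$, almost everywhere,
$$\tfrac d{dt}|x_t-x'_t|\le-\kappa|x_t-x_t'|+\sqrt{2\kappa}\,|\dot b_t-\dot b'_t| .$$
Since $e^{-2\kappa T}+2\kappa\int_0^Te^{-2\kappa(T-t)}dt=1$, integration and the Cauchy–Schwarz inequality give
$$|x_T-x_T'|^2\le|x_0-x_0'|^2+\int_0^T|\dot b_t-\dot b'_t|^2\,dt . \tag{B.2}$$

Replace $B$ by its linear interpolation on a finite grid. By (B.2), the output is a 1-Lipschitz function of $x_0$ and the normalized Brownian increments. Together these form a standard Gaussian vector, so every $k$-dimensional marginal of this output lies in $\mathcal L_k$. As the mesh tends to zero, the output converges almost surely to $x_T$, because the drift is Lipschitz. Hence $\mathcal G_k\subseteq\mathcal L_k$. $\square$

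### B.3 Proofs of Corollary 4.3 and Proposition 4.4

**Corollary 4.3.** The Gaussian isoperimetric inequality [3] says that the closed $r$-neighborhood of a set of standard Gaussian measure at least $\Phi(a)$ has measure at least $\Phi(a+r)$.

Let $\pi$ be the law of $\Psi(Z)$ for a real 1-Lipschitz $\Psi$. Apply the inequality to $\{\Psi\le Q_\pi(\Phi(a))\}$. It gives
$$Q_\pi(\Phi(a+r))\le Q_\pi(\Phi(a))+r\qquad(r\ge0),$$
so $Q_\pi\circ\Phi$ is 1-Lipschitz. This property passes to weak limits, because quantile functions are monotone and converge on a dense set.

Conversely, suppose $G=Q_\pi\circ\Phi$ is 1-Lipschitz. It is nondecreasing, so it is of type 1 with $d=1$, and it maps $\mathsf N(0,1)$ to $\pi$. Apply Theorem 4.1. $\square$

**Proposition 4.4.** Divide $[0,1]$ into $mk+1$ equal stages. On one stage, consider the potential $W(u)=\bar a\,|u_i-b|$, where $\bar a=(mk+1)a$. Its descent curves move $u_i$ toward $b$ by the distance $a$, stopping if they reach $b$. This collapses $[b-a,b+a]$ to a point and translates each of the two remaining half-lines.

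Use $m$ such stages for each coordinate, collapsing the current images of $I_1,\dots,I_m$ in turn. Set $W=0$ on the last stage. The resulting map applies a function $\psi$ of the stated form to each coordinate.

To realize one stage, take $\lambda=\bar a/(h\Delta)$ and
$$P=e^{-\lambda b}\delta_{\lambda e_i}+e^{\lambda b}\delta_{-\lambda e_i},$$
where $e_i$ is the $i$-th basis vector. Up to a term independent of $u$,
$$\Delta\,hF_t^P(u)=\frac{\bar a}{\lambda}\log\big(2\cosh(\lambda(\tau_tu_i-b))\big).$$
For $t\in[T-\Delta,T]$, this function is $\bar a$-Lipschitz, and it converges locally uniformly to $W$ as $\Delta\to0$. Apply Lemma B.1 and then Lemma 3.2. The mixture has one class for the interval $[0,T-\Delta)$, two for each of the $mk$ active stages, and the target. $\square$

## C Proofs related to discretization and the example

### C.1 Proof of Theorem 5.1

**First claim.** A random variable with range of length at most $D$ has variance at most $D^2/4$. Therefore
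$$0\preceq\nabla^2F_t^P\preceq\tfrac14\tau_t^2D^2I.$$
If $\eta\Delta D^2\le8$, each step of (7) has a symmetric Jacobian with eigenvalues in $[-1,1]$.

**Second claim.** By a diagonal argument, we may assume that $\pi$ has compact support. Brenier's theorem [5] gives a finite convex function $f$ such that $-\nabla f(Z)\sim\pi$ for $Z\sim\mathsf N(0,I_k)$. Put $V=f+\frac12|\cdot|^2$.

Let $l_0$ be the constant function $\min V$, and let $l_1,l_2,\dots$ be supporting planes of $V$ at a dense sequence of points. Define
$$V_K=\eta\Delta\log\sum_{j=0}^K\exp\big(l_j/(\eta\Delta)\big).$$
Since $\Delta\log(K+1)\to0$, we have $V_K\to V$ on a dense set. For finite convex functions, this implies convergence everywhere, and convergence of the gradients wherever the limit is differentiable [18, Theorems 10.8 and 24.5]. Hence
$$u-\nabla V_K(u)\to-\nabla f(u)\qquad\text{for almost every }u. \tag{C.1}$$

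By (2), $V_K=\eta\Delta F^P_{t_{K-1}}$ for a finitely supported measure $P$. The constant $l_0$ gives $P$ an atom at the origin, which will be the target. Put
$$\sigma_i=\eta\Delta\sum_{j<i}\tau_{t_j},\qquad A_i=\tau_{t_i}\sigma_i+\tfrac12\tau_{t_i}^2 .$$
The $A_i$ increase strictly. Choose $\beta\in(A_{K-2},A_{K-1})$ and use the mixture
$$e^{M^2\beta}\delta_{(-M,0)}+\delta_0\otimes P .$$

Write $X_i=(S_i,U_i)$, and let $M\to\infty$ with $K$ fixed. If $S_i/M\to\sigma_i$ and $U_i\to U_0$, then the posterior log-odds of the first atom at step $i$ equal $M^2(\beta-A_i+o(1))$. For $i\le K-2$ its posterior tends to one, so $S_{i+1}/M\to\sigma_{i+1}$ and $U_{i+1}\to U_0$. By induction these limits hold at step $K-1$, where its posterior tends to zero. Therefore
$$U_K\to U_0-\nabla V_K(U_0).$$
Choose $M$ large enough for each $K$, and apply (C.1). $\square$

### C.2 Proof of Proposition 6.1

Let $\sigma_t=\eta(\tau_t-e^{-T-\kappa t})$. Then $\dot\sigma_t=-\kappa\sigma_t+h\tau_t$, with $\sigma_0=0$ and $\sigma_T=\bar\sigma$. Put $A(t)=\tau_t\sigma_t+\tau_t^2/2$. Its derivative is
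$$A'(t)=(1-\kappa)\tau_t\sigma_t+(h+1)\tau_t^2\ge e^{-2T}.$$
Write $c=A'(T)$. Then $c>h$, and substitution shows that $\alpha=1-h/c$.

The guidance drift is $h\tau_tM/(1+e^{L_t(x)})$, where $L_t$ is the posterior log-odds of the target. By the choice of $w$,
$$L_t(M\sigma_t+v)=M^2\big(A(t)-A(T)\big)+M(\tau_tv-b).$$

Set $r_*=(z_T-b)_+/c$ and $t_*=T-r_*/M$. Let $\hat X$ have the same seed and noise as $x$, with guidance drift $h\tau_tM\mathbf 1\{t<t_*\}$. Then
$$\hat X_t=M\sigma_t+z_t-\Gamma_t,\qquad\Gamma_t=hM\int_{t_*}^{\max(t,t_*)}\tau_ae^{-\kappa(t-a)}\,da .$$
Apply Lemma A.1(1) and substitute $t=T-r/M$:
$$
|x_T-\hat X_T|\le h\int_0^{MT}\Big|\mathbf 1\{r>r_*\}-\frac1{1+e^{L_t(\hat X_t)}}\Big|\,dr. \tag{C.2}
$$

For fixed $r>0$,
$$M^{-1}L_t(\hat X_t)\to-cr+z_T-b-h(r_*-r)_+ .$$
This limit is negative for $r>r_*$, and equals $(c-h)(r_*-r)>0$ for $r<r_*$. So the integrand in (C.2) tends to zero almost everywhere.

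We also have $M^{-1}L_t(\hat X_t)\le C-e^{-2T}r$, where $C=\sup_t|z_t|$. For $M\ge1$ and $r>\max(r_*,Ce^{2T})$, the integrand is therefore at most $\exp(C-e^{-2T}r)$. It is at most one elsewhere. Dominated convergence gives $x_T-\hat X_T\to0$. Since $\Gamma_T\to hr_*$,
$$x_T-M\bar\sigma\to z_T-\frac hc(z_T-b)_+,$$
which is the stated limit.

The limiting density is $\varphi(x)$ for $x<b$, and $\alpha^{-1}\varphi(b+(x-b)/\alpha)$ for $x>b$. For small $a>0$, the interval $[b-a,b]$ thus has less mass than each of $[0,a]$ and $[b,b+a]$. By weak convergence, the same strict inequalities hold for $x_T-M\bar\sigma$ when $M$ is large. A unimodal density cannot satisfy both. $\square$
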